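\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfm}{\textnormal{\textsc{Sfm}}}

\title{The Limits of Preprocessing for Submodular Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a submodular function on $n$ elements, with extended polymatroid $P(f)$. A line search finds how far one can move in $P(f)$ from a point $x_0$ along a direction $d$. For integral data, Gupta and Zhu solve this problem with $O(n^2\log(nM\|d\|_1))$ evaluations of $f$ and $O(1)$ submodular minimizations, where $M=\|f-x_0\|_\infty$. Applications search the same polyhedron many times, so we ask how far the cost of a search can be reduced by preprocessing $f$.

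If the start point varies, almost nothing can be saved. An $s$-bit data structure that makes polynomially many oracle calls per search yields a randomized algorithm without preprocessing, with the same number of calls, on $n-\log_2 s-O(\log n)$ elements.

For approximate searches from the origin and monotone $f$, preprocessing does help, and we determine by how much. After polynomially many preprocessing evaluations, the randomized cost of an $\alpha$-approximate search is
\[
\widetilde\Theta(n/\alpha^2)
\]
evaluations, for $C\log^2 n\le\alpha\le c\sqrt{n/\log n}$ and suitable constants $C,c>0$. The upper bound stores only $2n$ numbers. For $\alpha\le c(n/\log n)^{1/3}$, the lower bound holds even after $2^{cn/\alpha^3}$ preprocessing evaluations.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords}} Submodular optimization; Line search; Preprocessing; Oracle lower bounds}

\section{Introduction}

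Consider a submodular function $f:2^E\to\Z$ with $|E|=n$ and $f(\emptyset)=0$. With the notation $x(S)\coloneqq\sum_{e\in S}x_e$, its extended polymatroid is
\[
P(f)\coloneqq\{x\in\R^E: x(S)\le f(S)\ \ \forall S\subseteq E\}.
\]
For a start point $x_0\in P(f)$ and a direction $d\in\Z^E$ that has a positive entry, the \emph{line search} problem asks for
\begin{equation}\label{eq:ls}
\lambda^\star=\lambda^\star(f,x_0,d)\coloneqq\max\{\lambda\ge0: x_0+\lambda d\in P(f)\}.
\end{equation}
An \emph{$\alpha$-approximation} is a number in $[\lambda^\star/\alpha,\lambda^\star]$, so $\alpha=1$ is the exact problem.

Line search is usually a subroutine. In a Frank--Wolfe method, for example, $x_0$ and $d$ change in every iteration while $f$ stays fixed. The relevant quantity is then the cost of a search for an algorithm that has already studied $f$. We ask how much smaller this can be than the cost of a search from scratch.

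For a single search one may replace $f$ by $f-x_0$ and start at the origin. This normalization is not available when $f$ is preprocessed before $x_0$ is known. We therefore treat varying start points and searches from the origin separately, and the answers turn out to be different.

\subsection{Related Work}

Nagano \cite{nagano} gave the first strongly polynomial algorithm for \eqref{eq:ls} with general directions. Goemans, Gupta and Jaillet \cite{ggj} showed that the discrete Newton method needs only $O(n^2)$ calls to submodular function minimization (\sfm). Gupta and Zhu \cite{gz} apply a cutting plane method to a dual problem and then round. For integral $f-x_0$, put $M=\|f-x_0\|_\infty$ and $L=\log(nM\|d\|_1)$. Their algorithm runs the greedy algorithm $O(nL)$ times, which takes $O(n^2L)$ evaluations, and makes $O(1)$ \sfm\ calls. When $L=O(\log n)$, this matches the evaluation count of the \sfm\ algorithms of \cite{lsw,en}. All of these bounds concern a single instance.

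The lower bounds for \sfm\ include $\Omega(n)$ runs of the greedy algorithm \cite{clsw}, and $\Omega(n\log n)$ evaluations for deterministic algorithms \cite{cgjs}. The hard functions in both papers can be learned completely with polynomially many evaluations, so these bounds say nothing once preprocessing is allowed.

The closest earlier work is on approximating a monotone submodular function everywhere. Goemans, Harvey, Iwata and Mirrokni \cite{ghim} use polynomially many evaluations to compute an ellipsoid that approximates the polymatroid within $O(\sqrt n\log n)$. It answers every search from the origin within that ratio, with no further evaluations. The hard functions of \cite{ghim}, and those of Svitkina and Fleischer \cite{sf}, show that a ratio of $\widetilde\Omega(\sqrt n)$ is unavoidable in this situation. Those functions become easy if a search may evaluate $f$ even once. We are not aware of earlier bounds for searches that have access both to a preprocessed structure and to the oracle.

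\subsection{Contribution}

Our first result says that the cost of the Gupta--Zhu algorithm cannot be lowered by preprocessing unless it can be lowered without it. Suppose that a data structure has $s$ bits, handles arbitrary start points, and makes polynomially many oracle calls per search. Then the same number of calls suffices from scratch on $n-\log_2 s-O(\log n)$ elements (Theorem \ref{thm:moving}). The data structure may take unlimited time to build. The reduction preserves the numbers of evaluations, greedy runs and \sfm\ calls simultaneously, and changes $M$ by a factor of $n^4$. A similar statement holds for batches of searches. One consequence is that a search without \sfm\ calls needs $\Omega(n)$ greedy runs for any ratio $\alpha$, even with $2^{n/2}$ stored bits.

Our second result concerns monotone functions and searches from the origin. With polynomially many preprocessing evaluations, $\widetilde\Omega(n/\alpha^2)$ evaluations per search are necessary when $\alpha\le c\sqrt{n/\log n}$ (Theorem \ref{thm:poly}). For $\alpha\ge C\log^2 n$, $\widetilde O(n/\alpha^2)$ are sufficient (Theorem \ref{thm:upper}). The $\sqrt n$ threshold of \cite{ghim,sf} is thus the endpoint of a quadratic tradeoff. The upper bound stores $2n$ numbers, computed with $O(n^2\log n)$ evaluations. For $\alpha\le c(n/\log n)^{1/3}$, even $2^{cn/\alpha^3}$ preprocessing evaluations leave the cost at $\Omega(n/(\alpha^2\log n))$ (Theorem \ref{thm:exp}). Table \ref{tab:results} collects these bounds.

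The results count oracle calls. They do not determine the cost of one exact search from scratch. Theorems \ref{thm:poly} and \ref{thm:exp} restrict the number of preprocessing evaluations and allow any amount of memory, whereas Theorem \ref{thm:moving} restricts only the memory.

\begin{table}[t]
\centering\footnotesize
\caption{The cost of a line search after preprocessing. Rows marked ``origin'' concern monotone functions. Theorem \ref{thm:moving} is shown for polynomially many calls per search.}
\label{tab:results}
\begin{tabularx}{\textwidth}{|l|l|l|X|}
\hline
\textbf{Reference}&\textbf{Start point and ratio}&\textbf{Preprocessing}&\textbf{Evaluations per search}\\\hline
Gupta, Zhu \cite{gz}&any, exact&none&$O(n^2L)$, and $O(1)$ \sfm\ calls\\\hline
Goemans et al.\ \cite{ghim}&origin, $\alpha=O(\sqrt n\log n)$&polynomial&$0$\\\hline
\textbf{Theorem \ref{thm:moving}}&any, any $\alpha$&$s$ stored bits&at least the cost from scratch on $n-\log_2s-O(\log n)$ elements\\\hline
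\textbf{Theorem \ref{thm:poly}}&origin, $\alpha\le c\sqrt{n/\log n}$&$n^{O(1)}$ evaluations&$\Omega(n/(\alpha^2\log^2n))$\\\hline
\textbf{Theorem \ref{thm:exp}}&origin, $\alpha\le c(n/\log n)^{1/3}$&$2^{cn/\alpha^3}$ evaluations&$\Omega(n/(\alpha^2\log n))$\\\hline
\textbf{Theorem \ref{thm:upper}}&origin, $\alpha\ge C\log^2n$&$O(n^2\log n)$ evaluations&$O(n\log^5n/\alpha^2)$\\\hline
\end{tabularx}
\end{table}

Section \ref{sec:prelim} defines the model, and Section \ref{sec:moving} treats varying start points. Section \ref{sec:poly} proves the basic lower bound for searches from the origin. Section \ref{sec:exp} extends it to exponential preprocessing, and Section \ref{sec:upper} gives the matching data structure.

\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$, and logarithms are to base $2$ unless a base is shown. Write $f(e)=f(\{e\})$ and $f(e\mid S)=f(S\cup\{e\})-f(S)$. The indicator vector of $S$ is $\one_S$, and $x|_S$ is the vector that agrees with $x$ on $S$ and is zero elsewhere.

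A \emph{polymatroid function} is a monotone submodular function with $f(\emptyset)=0$. For such a function, $x\in P(f)$ if and only if the positive part of $x$ is in $P(f)$. Moreover,
\begin{equation}\label{eq:small}
0\le x_e\le f(e)/n\ \text{ for all } e\quad\Longrightarrow\quad x\in P(f),
\end{equation}
because then $x(S)\le\max_{e\in S}f(e)\le f(S)$ for nonempty $S$.

We consider three kinds of oracle calls.
\begin{itemize}
\item An \emph{evaluation} returns $f(S)$ for a given set $S$.
\item A \emph{greedy call} returns the values of all prefixes of a given ordering of $E$. It costs $n$ evaluations, and it suffices to maximize a nonnegative linear function over $P(f)$ \cite{edmonds}.
\item An \emph{\sfm\ call}, made during the search $(x_0,d)$, takes $\lambda\ge0$ and returns the minimum value and the maximal minimizer of $S\mapsto f(S)-x_0(S)-\lambda d(S)$. These are the minimizations used in \cite{ggj,gz}.
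\end{itemize}

A \emph{data structure with ratio $\alpha$} has two phases, which share their random coins. The preprocessing phase has access to $f$ and produces a memory. The search phase receives $(x_0,d)$, the memory and oracle access to $f$. For every fixed $(f,x_0,d)$, it must return an $\alpha$-approximation with probability at least $3/4$. Bounds on oracle calls are worst-case bounds, and we stop any run that would exceed them. The lower bounds allow unlimited computation. Sections \ref{sec:poly}--\ref{sec:upper} use evaluations only.

The following two lemmas are standard.

\begin{lemma}\label{lem:nested}
Let $w_1\ge w_2\ge\dots\ge w_p\ge0$ be vectors in $\R^E$, and let $b_1=0$ and $b_2,\dots,b_p\ge0$. Then $S\mapsto\min_i\,(b_i+w_i(S))$ is a polymatroid function.
\end{lemma}

\begin{proof}
The function is monotone and vanishes at $\emptyset$. Suppose that index $i$ attains the minimum at $S$ and index $j\ge i$ attains it at $S'$. Submodularity follows from
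\[
w_i(S)+w_j(S')-w_i(S\cap S')-w_j(S\cup S')=(w_i-w_j)(S\setminus S')\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hit}
Let $R$ be a uniformly random $r$-subset of an $N$-set, and let $S$ be a fixed subset of size at most $k$. For every positive integer $\beta\ge6kr/N$, we have $\Pr[|S\cap R|\ge\beta]\le2^{-\beta}$.
\end{lemma}

\begin{proof}
The probability is at most $\binom k\beta(r/N)^\beta\le(3kr/(N\beta))^\beta$.
\end{proof}

We will also use the communication complexity of set disjointness.

\begin{theorem}[Set disjointness \cite{ks,razborov}]\label{thm:disj}
There is a constant $c_0\in(0,1]$ with the following property. Suppose that Alice has $a\subseteq[N]$ and Bob has $b\subseteq[N]$. Every public-coin protocol that decides whether $a\cap b=\emptyset$, with error at most $1/3$, exchanges at least $c_0N$ bits in the worst case. For $N\ge4$, this holds even under the promise that $|a|=|b|=\lfloor N/4\rfloor$ and $|a\cap b|\le1$.
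\end{theorem}

\section{Line search from a varying start point}\label{sec:moving}

We first pack exponentially many unrelated instances into one polymatroid, in such a way that the start point selects one of them.

Split $E$ into nonempty sets $Z$ and $Y$, with $|Z|=m$. Put $k=\lceil m/2\rceil$, and call the $k$-subsets of $Z$ \emph{addresses}. Their number $K$ satisfies $K\ge2^m/(m+1)\ge2^m/n$. For an integer $M\ge1$, let $\mathcal G(Y,M)$ be the set of submodular functions $g:2^Y\to\{0,\dots,M\}$ with $g(\emptyset)=0$. These functions need not be monotone.

Choose any $g_X\in\mathcal G(Y,M)$ for each address $X$, and set $g_U=0$ if $U\subseteq Z$ is not an address. With $B=Mn^2$, define
\begin{equation}\label{eq:pack}
f(U\cup S)\coloneqq B\,|U|\,(2m-|U|)+M\,(m+1-|U|)\,|S|+g_U(S)\qquad(U\subseteq Z,\ S\subseteq Y).
\end{equation}
The middle term plays the role of the ``submodularizer'' of \cite{cgjs}, which is used there to attach one function to one hidden set. For each address $X$, define the point
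\[
x_X\coloneqq B(2m-k)\,\one_X+M(m+1-k)\,\one_Y.
\]
This point does not depend on the functions $g_U$.

\begin{lemma}\label{lem:pack}
The function $f$ is an integral polymatroid function with $\|f\|_\infty\le Mn^4$. For every address $X$, every $U\subseteq Z$ and every $S\subseteq Y$,
\[
f(U\cup S)-x_X(U\cup S)\ge g_X(S).
\]
Equality holds if $U=X$, and the inequality is strict if $U\notin\{\emptyset,X\}$.
\end{lemma}

\begin{proof}
We check that the second difference of $f$ in any two distinct elements is nonpositive. For two elements of $Y$, it is a second difference of some $g_U$. For two elements of $Z$, it is at most $-2B+2M$. For $i\in Z$ and $j\in Y$, it equals
\[
-M+g_{U\cup\{i\}}(j\mid S)-g_U(j\mid S).
\]
This is nonpositive because at most one of $U$ and $U\cup\{i\}$ is an address, and all marginals of the functions $g_U$ lie in $[-M,M]$. Hence $f$ is submodular.

An element of $Y$ has marginal at least $M-M=0$. An element of $Z$ has marginal at least $B-M|Y|-M\ge0$. So $f$ is monotone. Also $f(\emptyset)=0$ and $f(E)\le Bm^2+Mn\le Mn^4$.

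Now put $u=|U|$ and $\Delta(U)=u(2m-u)-(2m-k)|U\cap X|$. Then
\[
f(U\cup S)-x_X(U\cup S)=B\,\Delta(U)+M(k-u)|S|+g_U(S).
\]
For $U=X$ this is $g_X(S)$. For $U=\emptyset$ it is $Mk|S|\ge g_X(S)$. If $\emptyset\ne U\subsetneq X$, then $\Delta(U)=u(k-u)\ge1$. If $U\not\subseteq X$, then $v=|U\cap X|$ satisfies $v<u\le m$ and $v\le k$. Thus $u(2m-u)>v(2m-v)\ge v(2m-k)$, and again $\Delta(U)\ge1$. In these last two cases the expression is at least $B-Mm|Y|\ge\frac34Mn^2>M\ge g_X(S)$.
\end{proof}

In particular, $x_X\in P(f)$. Extend vectors in $\R^Y$ by zeros on $Z$. For every vector $w$ and direction $d$ in $\Z^Y$, the lemma gives
\begin{equation}\label{eq:select}
x_X+w\in P(f)\iff w\in P(g_X),\qquad\qquad\lambda^\star(f,x_X,d)=\lambda^\star(g_X,0,d).
\end{equation}

For a small example, take $Z=\{1,2\}$, $Y=\{3\}$ and $M=1$, with $g_{\{1\}}(3)=0$ and $g_{\{2\}}(3)=1$. Then $f(3)=3$, $f(\{1,3\})=29$ and $f(\{2,3\})=30$. The two start points are $(27,0,2)$ and $(0,27,2)$. In the direction $(0,0,1)$ one can move $0$ from the first and $1$ from the second, which are the two stored values.

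The oracles of $f$ are easy to simulate during the search $(x_X,d)$. An evaluation of $f$ needs at most one evaluation of one function $g_U$. In a greedy call, all prefixes with exactly $k$ elements of $Z$ contain the same address $U$, so one greedy call to $g_U$ suffices. In both cases we say that the call \emph{touches} $U$. By Lemma \ref{lem:pack}, the maximal minimizer of $f-x_X-\lambda d$ is $X\cup S$, where $S$ is the maximal minimizer of $g_X-\lambda d$, and the minimum values agree. Hence an \sfm\ call needs one \sfm\ call to $g_X$ and nothing else.

It remains to show that a small memory says little about a typical address. We use the familiar method of fixing most of the input in advance, from work on decision trees and random oracles with advice \cite{yao,unruh}.

\begin{theorem}[Removing the preprocessing]\label{thm:moving}
Consider a data structure for integral polymatroid functions on $n$ elements with $\|f\|_\infty\le Mn^4$. Suppose that it stores $s\ge1$ bits, computed from $f$ in any way, and that $q\ge1$ bounds the total number of evaluations and greedy calls in a search. Let $m=\lceil\log(7200\,sqn)\rceil$, assume $m<n$, and let $|Y|=n-m$.
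\begin{enumerate}
\item[(a)] Suppose that the data structure has ratio $\alpha$ for all integral start points. Then for every direction $d\in\Z^Y$, a randomized algorithm without preprocessing $\alpha$-approximates $\lambda^\star(g,0,d)$ for all $g\in\mathcal G(Y,M)$.
\item[(b)] Suppose that it is exact for searches from the origin and makes no \sfm\ calls. Then for every $w\in\Z^Y$, a randomized algorithm without preprocessing decides whether $w\in P(g)$ for all $g\in\mathcal G(Y,M)$.
\end{enumerate}
In both cases the algorithm has error at most $1/3$, and obeys the same bound on each kind of oracle call as one search.
\end{theorem}

\begin{proof}
We begin with (a). The set $\mathcal G(Y,M)$ is finite. By the minimax theorem, it suffices to achieve average error at most $1/3$ under an arbitrary distribution $\nu$ on it.

Put $t=300s$, so that $K\ge24qt$. Consider the following experiment. Draw $g_U\sim\nu$ independently for all addresses, and form $f$ by \eqref{eq:pack}. Let $\omega$ be the coins of the data structure, and let $W$ be its memory. Independently, choose a uniformly random set $\mathcal A$ of $t$ addresses and a uniformly random $X\in\mathcal A$. Run the search $(x_X,d)$. By \eqref{eq:select}, it returns a correct answer for $g_X$ with probability at least $3/4$.

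The run is determined by $f$, $\omega$ and $X$. Given these, $\mathcal A\setminus\{X\}$ is a uniformly random set of $t-1$ other addresses. The run touches at most $q$ addresses, so it touches $\mathcal A\setminus\{X\}$ with probability at most $q(t-1)/(K-1)\le1/24$.

Let $V=(\mathcal A,X,(g_U)_{U\notin\mathcal A},\omega,W)$. For each value of $V$, define an algorithm $\mathcal B_V$ with oracle access to a function $g$. It simulates the search with memory $W$ and coins $\omega$. It uses $g$ at address $X$, and the functions recorded in $V$ at addresses outside $\mathcal A$. It gives up if a call touches $\mathcal A\setminus\{X\}$ or exceeds a bound on calls. We have shown that $\mathcal B_V$ fails on $g_X$ with probability at most $1/4+1/24$.

Condition on $\mathcal A$, $(g_U)_{U\notin\mathcal A}$ and $\omega$. The $t$ functions $g_U$ with $U\in\mathcal A$ are still independent with law $\nu$. Therefore their mutual informations with $W$ sum to at most the entropy of $W$, which is at most $s$. The address $X$ is an independent uniform element of $\mathcal A$, and $g_X$ is independent of $(\mathcal A,X,(g_U)_{U\notin\mathcal A},\omega)$. It follows that
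\[
I(g_X;V)\le s/t=1/300.
\]
Let $g\sim\nu$ be independent of $V$. By Pinsker's inequality, the laws of $(g_X,V)$ and $(g,V)$ have total variation distance at most $\sqrt{1/600}<1/24$.

The desired algorithm samples $V$ by itself, which takes no oracle calls, and runs $\mathcal B_V$ on its input. Its average error under $\nu$ is at most $1/4+1/24+1/24=1/3$.

For (b), use the search $(0,x_X+w)$ in the same argument. By \eqref{eq:select}, its value is at least $1$ exactly when $w\in P(g_X)$.
\end{proof}

The problem in (b) is a decision form of \sfm: it asks whether $g-w$ takes a negative value. Part (a) gives the following unconditional bound.

\begin{corollary}\label{cor:linear}
Suppose that an $s$-bit data structure has a finite ratio $\alpha$ for all integral start points, and makes no \sfm\ calls. Then its worst-case number of evaluations and greedy calls per search is at least $(n-\log s-2\log n-14)/3$. This holds for polymatroid functions with $\|f\|_\infty\le n^4$ and one fixed $0/1$ direction.
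\end{corollary}

\begin{proof}
We may assume that the stated bound is positive and that a search makes at most $n$ calls. Apply Theorem \ref{thm:moving}(a) with $M=1$, $q=n$ and $d=\one_Y$. Then $|Y|\ge n-\log s-2\log n-14$.

Let $g(S)=\min\{|S|,1\}$, and let $g^i(S)=g(S\setminus\{i\})$ for $i\in Y$. The step length is positive for $g$ and zero for $g^i$. The only calls that distinguish $g^i$ from $g$ are the evaluation of $\{i\}$ and the greedy calls that start with $i$. An algorithm with error at most $1/3$, run on $g$, must make such a call with probability at least $1/3$ for every $i$. So it makes at least $|Y|/3$ calls in expectation.
\end{proof}

Knowing all the searches in advance does not help either.

\begin{corollary}\label{cor:batch}
Suppose that an algorithm answers any $h$ given searches with at most $hq$ evaluations in total, for integral polymatroid functions on $n$ elements with $\|f\|_\infty\le Mn^4$. Suppose that each answer is exact with probability at least $3/4$. If $|Y|=n-\lceil\log(hn)\rceil\ge1$, then one search from the origin over $\mathcal G(Y,M)$ can be solved with $12q$ evaluations and error at most $1/3$.
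\end{corollary}

\begin{proof}
Fix a direction $d$, a distribution $\nu$, and $h$ distinct addresses. Put the input $g\sim\nu$ at a uniformly random one of them, and draw all other functions independently from $\nu$. Ask for the $h$ searches $(x_X,d)$. The position of the input is independent of the resulting function $f$, so it is touched at most $q$ times in expectation. Giving up when this count exceeds $12q$ adds at most $1/12$ to the error. The minimax theorem completes the proof.
\end{proof}

\section{Line search from the origin}\label{sec:poly}

From now on $x_0=0$ and $f$ is a polymatroid function. In a direction $\one_A$, monotonicity gives
\[
\lambda^\star=\min\{f(S)/|S|:\emptyset\ne S\subseteq A\}.
\]

Our starting point is the hidden-set construction of \cite{ghim,sf}. On about $\alpha^2$ elements, up to a logarithmic factor, it hides a set whose value is $\alpha$ times smaller than expected. The direction reveals this set, so one copy is easy for the search phase. We use many copies and split each between two players. This makes the search solve an instance of set disjointness.

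\begin{theorem}\label{thm:poly}
There is a constant $c>0$ such that the following holds whenever $\alpha\ge1$, $T\ge n$ and $\alpha^2\log T\le cn$. A data structure with ratio $\alpha$ for searches from the origin that makes at most $T$ evaluations in preprocessing needs at least
\[
\frac{c\,n}{\alpha^2\log T\,\log n}
\]
evaluations per search. This holds for integral polymatroid functions with $\|f\|_\infty\le2n$ and $0/1$ directions.
\end{theorem}

\begin{proof}
Rounding $\alpha$ up, we may assume that it is an integer. Set
\[
\beta=\lceil\log(12Tn)\rceil,\qquad k=3\alpha\beta,\qquad N=6k^2/\beta=54\alpha^2\beta,\qquad m=\lfloor n/N\rfloor.
\]
If $c$ is small, then $m\ge1$. Fix disjoint sets $E_1,\dots,E_m\subseteq E$ of size $N$, and choose a uniformly random $k$-subset $R_j$ of each $E_j$. Define
\[
\rho_j^0(S)=\min\{|S\cap E_j|,\ k\},\qquad
\rho_j^1(S)=\min\{|S\cap E_j|,\ \beta+|(S\cap E_j)\setminus R_j|,\ k\}.
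\]
For $a,b\in\{0,1\}^m$, let
\[
f_{a,b}=\sum_j\rho_j^{a_j}+\sum_j\rho_j^{b_j},\qquad d=\one_{R_1\cup\dots\cup R_m}.
\]
By Lemma \ref{lem:nested}, $f_{a,b}$ is a polymatroid function, and its values are at most $2n$.

If no $j$ has $a_j=b_j=1$, then $f_{a,b}(S)\ge\sum_j\rho^0_j(S)\ge d(S)$, so $\lambda^\star\ge1$. If $a_j=b_j=1$, then $\lambda^\star\le f_{a,b}(R_j)/k=2\beta/k<1/\alpha$. Thus an $\alpha$-approximation decides whether the supports of $a$ and $b$ are disjoint.

Run the preprocessing on $f_{0,0}$. This run is independent of the sets $R_j$. For each set $S$ that it evaluates and each $j$, fix a subset $S'\subseteq S\cap E_j$ of size $\rho_j^0(S)$. If $|S'\cap R_j|<\beta$, then $\beta+|(S\cap E_j)\setminus R_j|\ge|S'|$, and so $\rho_j^1(S)=\rho_j^0(S)$. By Lemma \ref{lem:hit}, this holds for all these $S$ and $j$ with probability at least $1-Tm2^{-\beta}\ge11/12$. In that event, the run is also the preprocessing run on $f_{a,b}$.

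Now let Alice hold $a$ and let Bob hold $b$. They use public coins to choose the sets $R_j$ and the coins of the data structure. Each runs the preprocessing on $f_{0,0}$, without communication. They then simulate the search in direction $d$ on $f_{a,b}$. To evaluate a set, each sends the value of their own sum, which is an integer in $[0,n]$.

This protocol solves disjointness on $[m]$ with error at most $1/4+1/12=1/3$. If a search makes at most $q$ evaluations, Theorem \ref{thm:disj} gives $2q\lceil\log(n+1)\rceil\ge c_0m$. Since $m\ge n/(2N)$ and $\beta=O(\log T)$, the bound follows.
\end{proof}

\section{Allowing exponential preprocessing}\label{sec:exp}

Theorem \ref{thm:poly} weakens as $T$ grows, because each of the many hidden sets must be large enough to escape the preprocessing. We now use one large set $R$ and hide it twice. The preprocessing cannot find a random set $A$, nor its subset $R$. The direction $\one_A$ reveals $A$. The search must then find a set containing an unusually large share of $R$, where $R$ is the intersection of two sets held by different players.

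Let $\alpha\ge1$ be an integer, let $C_0=\lceil6400/c_0\rceil$, and set
\begin{equation}\label{eq:params}
\beta=\Bigl\lfloor\frac{n}{30C_0^2\alpha^3}\Bigr\rfloor,\qquad r=5\alpha\beta,\qquad k=C_0\alpha r,\qquad N=k-r+1.
\end{equation}
Assume $\beta\ge1$. These choices give $k\le n$, $N\ge k/2$, $\beta\ge6kr/n$ and $r\ge6k^2/n$.

Choose $(A,A_1,A_2)$ uniformly at random among the triples with $A_1,A_2\subseteq A\subseteq E$ and
\[
|A|=k,\qquad|A_1|=|A_2|=\lfloor N/4\rfloor+r-1,\qquad|A_1\cap A_2|=r.
\]
Put $R=A_1\cap A_2$ and $w=3\cdot\one_E-\one_A-\one_{A_1}-\one_{A_2}$. The vector $w$ is $3$ outside $A$, is $1$ or $2$ on $A\setminus R$, and is $0$ on $R$. Define
\begin{align*}
\rho(S)&=\min\{3|S|,\ 3\beta+3|S\setminus R|,\ 3r+w(S),\ 3k\},\\
f_0(S)&=\rho(S)+\min\{|S|,\ r\},\\
f_1(S)&=\rho(S)+\min\{|S|,\ \beta+|S\setminus R|,\ r\}.
\end{align*}

\begin{lemma}\label{lem:gap}
Both $f_0$ and $f_1$ are integral polymatroid functions bounded by $4n$. In the direction $\one_A$, we have $\lambda^\star\ge1$ for $f_0$ and $\lambda^\star<1/\alpha$ for $f_1$.
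\end{lemma}

\begin{proof}
Lemma \ref{lem:nested} applies because $3\cdot\one_E\ge3\cdot\one_{E\setminus R}\ge w\ge0$. For $S\subseteq A$, we have $\rho(S)\ge|S\setminus R|$ and $\min\{|S|,r\}\ge|S\cap R|$. Hence $f_0(S)\ge|S|$. On the other hand, $f_1(R)\le4\beta<r/\alpha$.
\end{proof}

We compare these functions with two simpler ones:
\begin{align*}
f_{\rm pre}(S)&=\min\{3|S|,\ 3k\}+\min\{|S|,\ r\},\\
f_{\rm sim}(S)&=\min\{3|S|,\ 3r+w(S),\ 3k\}+\min\{|S|,\ r\}.
\end{align*}
The \emph{simulated run} of a data structure answers the preprocessing with $f_{\rm pre}$, and then answers the search in direction $\one_A$ with $f_{\rm sim}$. Call a set $S$ \emph{revealing} if
\[
|S\cap A|\le4r\qquad\text{and}\qquad|S\cap R|>\beta.
\]

\begin{lemma}\label{lem:reveal}
Suppose that a data structure has ratio $\alpha$ and makes at most $T\le2^\beta/8$ evaluations in preprocessing. Then the search in the simulated run evaluates a revealing set with probability at least $1/4$.
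\end{lemma}

\begin{proof}
The simulated preprocessing is independent of $(A,A_1,A_2)$. For each set $S$ that it evaluates, fix $S'\subseteq S$ of size $\min\{|S|,k\}$. Suppose that $|S'\cap R|<\beta$ and $|S'\cap A|<r$. Then
\[
\beta+|S\setminus R|\ge|S'|,\qquad 3r+w(S)\ge3r+3|S'\setminus A|\ge3|S'|,
\]
and so $f_0(S)=f_1(S)=f_{\rm pre}(S)$. Each of $R$ and $A$ is a uniformly random set of its size. By Lemma \ref{lem:hit}, the two conditions hold for all preprocessing evaluations, except with probability at most $T(2^{-\beta}+2^{-r})\le1/4$.

Next, suppose that $f_0(S)$ or $f_1(S)$ differs from $f_{\rm sim}(S)$. Then
\[
3\beta+3|S\setminus R|<\min\{3|S|,\ 3r+w(S)\}\qquad\text{or}\qquad\beta+|S\setminus R|<\min\{|S|,\ r\}.
\]
Either inequality gives $|S\cap R|>\beta$. Since $3|S\setminus R|-w(S)\ge|(S\cap A)\setminus R|$, either one also gives $|(S\cap A)\setminus R|<3r$. Thus $S$ is revealing.

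Consider the event that the two conditions hold throughout the preprocessing and that the search evaluates no revealing set. In this event the true runs on $f_0$ and $f_1$ both coincide with the simulated run. By Lemma \ref{lem:gap}, one of them is wrong. The event therefore has probability at most $1/4+1/4$. So a revealing set is evaluated with probability at least $1-1/4-1/2$.
\end{proof}

A revealing set lets two players find a given element of $R$ with probability about $1/\alpha$, at a cost of $O(r)$ bits. The difficulty is that they do not know which evaluated set is revealing. We give them all of $R$ except one element, and let them choose a set by a rule that is insensitive to that element. The rule is the exponential mechanism of McSherry and Talwar \cite{mt}.

\begin{theorem}\label{thm:exp}
There is a constant $c>0$ such that the following holds whenever $\alpha\ge1$, $T\ge n$ and $\alpha^3\log T\le cn$. A data structure with ratio $\alpha$ for searches from the origin that makes at most $T$ evaluations in preprocessing needs at least
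\[
\frac{c\,n}{\alpha^2\log n}
\]
evaluations per search. This holds for integral polymatroid functions with $\|f\|_\infty\le4n$ and $0/1$ directions.
\end{theorem}

\begin{proof}
Round $\alpha$ up to an integer and use the parameters \eqref{eq:params}. If $c$ is small, then $\beta\ge2\log(8T)$. Let $q$ be the number of evaluations per search. We may assume $q\le n$, so that $q\le2^{\beta/2}/2$.

Let Alice and Bob hold $a,b\subseteq[N]$, with $|a|=|b|=\lfloor N/4\rfloor$ and $|a\cap b|\le1$. We describe one trial that looks for a common element.

The players add $r-1$ dummy points to the universe and to both of their sets. Using public coins, they map the resulting $k$ points into $E$ by a uniformly random injection. Let $A$ be the whole image and let $R'$ be the image of the dummy points. Both are public. Let $A_1$ and $A_2$ be the images of the two enlarged sets.

They carry out the simulated run, again with public coins. Its preprocessing needs no communication. To evaluate $f_{\rm sim}(S)$, they exchange $|S\cap A_1|$ and $|S\cap A_2|$. This takes $2\ell$ bits, where $\ell=\lceil\log(n+1)\rceil$.

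Let $S_1,\dots,S_p$ be those sets evaluated in the search that satisfy $|S_j\cap A|\le4r$. If there are none, the trial ends. Otherwise the players publicly choose an index $j$ with probability proportional to $2^{|S_j\cap R'|}$. They exchange their membership bits for $(S_j\cap A)\setminus R'$, and report any common element found there. A trial costs at most $2q\ell+8r$ bits. It reports nothing if $a\cap b=\emptyset$.

Suppose that $|a\cap b|=1$, and let $i$ be the image of the common element. Then $(A,A_1,A_2)$ has the distribution of Lemma \ref{lem:reveal}, and $R'=R\setminus\{i\}$. Condition on this triple and on the coins of the data structure. This fixes $S_1,\dots,S_p$, while $i$ remains uniformly distributed in $R$. Assume that some $S_j$ is revealing, which happens with probability at least $1/4$.

Let $\pi$ be the distribution with $\pi_j$ proportional to $2^{|S_j\cap R|}$. The total weight is at least $2^\beta$. The indices with $|S_j\cap R|\le\beta/2$ have total weight at most $q2^{\beta/2}\le2^\beta/2$. Therefore
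\[
\sum_j\pi_j\,|S_j\cap R|\ge\beta/4.
\]
Replacing $R$ by $R\setminus\{i\}$ multiplies each weight by $1$ or $1/2$. So for every $i$, the players choose $j$ with probability at least $\pi_j/2$. Their conditional probability of finding $i$ is at least
\[
\frac1r\sum_{i\in R}\ \sum_{j:\,i\in S_j}\frac{\pi_j}2\ \ge\ \frac{\beta}{8r}=\frac1{40\alpha}.
\]

A trial thus succeeds with probability at least $1/(160\alpha)$. With $320\alpha$ independent trials, the players solve disjointness with error at most $\exp(-2)<1/3$. Theorem \ref{thm:disj} gives
\[
320\alpha\,(2q\ell+8r)\ \ge\ c_0N\ \ge\ c_0C_0\alpha r/2\ \ge\ 3200\,\alpha r.
\]
Hence $q\ge r/\ell$, and $r=5\alpha\beta=\Omega(n/\alpha^2)$.
\end{proof}

\section{A matching data structure}\label{sec:upper}

We now show that $n/\alpha^2$ is the right order. The data structure saves a factor of about $\alpha$ twice. A stored point of $P(f)$ accounts for all but $O(n/\alpha)$ coordinates of any feasible vector. A constraint violated by a factor of $\alpha$ remains violated when the other coordinates are sampled at a rate of about $1/\alpha$. The sample is then checked by a test that makes a near-linear number of evaluations.

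The preprocessing stores the values $f(e)$. If $f(e)=0$ and $d_e>0$ for some $e$, then $\lambda^\star=0$. Otherwise the elements with $f(e)=0$ can be ignored. So we assume that every $f(e)$ is positive.

The stored point is an approximately proportionally fair point \cite{kelly}. It takes the place of the ellipsoid in \cite{ghim}, and it is found by a similar volume argument.

\begin{lemma}\label{lem:fair}
With $O(n^2\log n)$ evaluations one can find a positive vector $z\in P(f)$ such that $\sum_ex_e/z_e\le2n$ for all $x\in P(f)$.
\end{lemma}

\begin{proof}
Start from $z_e=f(e)/n$, which is feasible by \eqref{eq:small}. One greedy call finds a vector $v\ge0$ that maximizes $\sum_ev_e/z_e$ over $P(f)$. If the maximum is at most $2n$, stop. Otherwise replace $z$ by $(1-\eta)z+\eta v$ with $\eta=1/(4n)$, and repeat. Each update multiplies $\prod_ez_e$ by
\[
\prod_e\Bigl(1-\eta+\eta\frac{v_e}{z_e}\Bigr)\ge(1-\eta)^n\Bigl(1+\eta\sum_e\frac{v_e}{z_e}\Bigr)\ge\frac34\cdot\frac32=\frac98.
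\]
Since $z_e\le f(e)$ throughout, the product can grow by a factor of at most $n^n$. So there are $O(n\log n)$ updates.
\end{proof}

For the test, set
\[
t=\lceil\log_{4/3}(4n)\rceil,\qquad\ell=\lfloor\log n\rfloor+1,\qquad\Gamma=1+16t\ell=O(\log^2n).
\]

\begin{lemma}\label{lem:test}
Suppose that the values $f(e)$ are known, and that $x\ge0$ has $m$ nonzero coordinates. There is a randomized test with $O(m\log^2n)$ evaluations that, with probability at least $1-1/(16n)$, accepts if $x\in P(f)$ and rejects if $x/\Gamma\notin P(f)$.
\end{lemma}

\begin{proof}
Let $U_0=\{e:x_e>f(e)/n\}$, ordered by nondecreasing $x_e$. For $I\subseteq U_0$, write $I_{<e}$ for the set of elements of $I$ that precede $e$. The test makes $\ell$ passes, which produce sets $U_0\supseteq U_1\supseteq\dots\supseteq U_\ell$. It accepts if $U_\ell=\emptyset$.

\emph{One pass.} A pass scans the current set $U$ in order and assigns a probability $p_e$ to each element. Let $I$ denote a random set containing each $e\in U$ independently with probability $p_e$. When the scan reaches $e$, the law of $I_{<e}$ is already known. Let $\tau_e$ be the median of $O(\log n)$ independent samples of $f(e\mid I_{<e})$.
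\begin{itemize}
\item If $\tau_e\ge x_e/(4t)$, set $p_e=x_e/(4t\tau_e)$ and remove $e$.
\item Otherwise set $p_e=0$ and keep $e$ for the next pass.
\end{itemize}
Let $U'$ be the set of kept elements. The $\ell$ passes make $O(m\log^2n)$ evaluations in total.

By Hoeffding's inequality and a union bound, with probability at least $1-1/(16n)$ every median in every pass satisfies
\begin{equation}\label{eq:median}
\Pr_I[f(e\mid I_{<e})\ge\tau_e]\ge\tfrac14\qquad\text{and}\qquad\Pr_I[f(e\mid I_{<e})\le\tau_e]\ge\tfrac14.
\end{equation}
Assume this event, and regard the numbers $p_e$ and $\tau_e$ as fixed.

\emph{If the test accepts, then $x/\Gamma\in P(f)$.} Consider one pass and one outcome of $I$. Put $v_e=f(e\mid I_{<e})$ for $e\in I$, and $v_e=0$ otherwise. Then $v(S)\le f(S\cap I)\le f(S)$ for all $S$, so $\Ex[v]\in P(f)$. For a removed element, \eqref{eq:median} gives $\Ex[v_e]\ge p_e\tau_e/4=x_e/(16t)$. Thus the elements removed in one pass contribute at most $16t\,f(S)$ to $x(S)$. The elements outside $U_0$ contribute at most $f(S)$, by \eqref{eq:small}. If $U_\ell=\emptyset$, it follows that $x(S)\le\Gamma f(S)$ for all $S$.

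\emph{If $x\in P(f)$, then the test accepts.} Consider one pass, and let $J$ be the union of $t$ independent copies of $I$. By submodularity, $f(e\mid J_{<e})$ exceeds $\tau_e$ only if the marginal of $e$ exceeds $\tau_e$ in every copy. Using \eqref{eq:median} and $f(e)<nx_e$, we obtain
\begin{equation}\label{eq:tail}
\Ex[f(e\mid J_{<e})]\le\tau_e+(3/4)^tf(e)\le\tau_e+x_e/4.
\end{equation}
Let $W$ be a prefix of $U_0$. The event $e\in J$ is independent of $J_{<e}$. So monotonicity and submodularity give
\[
f(U'\cap W)\le\Ex\bigl[f((J\cup U')\cap W)\bigr]\le\sum_{e\in U\cap W}\Pr[e\in J\cup U']\cdot\Ex[f(e\mid J_{<e})].
\]
For a kept element, $\tau_e<x_e/4$, so its term is at most $x_e/2$ by \eqref{eq:tail}. For a removed element, $\Pr[e\in J]\le\min\{1,tp_e\}$, so its term is at most $tp_e\tau_e+x_e/4=x_e/2$. Since $x\in P(f)$, we conclude that
\[
x(U'\cap W)\le f(U'\cap W)\le x(U\cap W)/2.
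\]
Now take any $e\in U_0$, and let $W$ be the prefix that ends at $e$. Then $x(W)\le nx_e$, and so $x(U_\ell\cap W)\le nx_e/2^\ell<x_e$. Hence $e\notin U_\ell$.
\end{proof}

We combine the two lemmas with uniform sampling. Sampling has long been used to shrink matroid problems \cite{karger}. Here we only need it to preserve one violated constraint.

\begin{theorem}\label{thm:upper}
Let $f$ be a polymatroid function. With $O(n^2\log n)$ evaluations, one can deterministically compute $2n$ numbers with the following property. For every direction $d$ and every $\alpha\ge8\Gamma$, where $\Gamma=O(\log^2n)$, a randomized search that uses these numbers and
\[
O(n\log^5n/\alpha^2)
\]
evaluations returns an $\alpha$-approximation of $\lambda^\star(f,0,d)$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Store the values $f(e)$ and the vector $z$ of Lemma \ref{lem:fair}. Given $d$, replace it by its positive part. Let $\lambda_0=\min\{f(e)/d_e:d_e>0\}$. By \eqref{eq:small}, $\lambda_0/n\le\lambda^\star\le\lambda_0$. So one of the numbers
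\[
\lambda_j=2^{-j}\lambda_0,\qquad j=0,\dots,\lceil\log n\rceil,
\]
lies in $(\lambda^\star/2,\lambda^\star]$.

Put $\theta=\alpha/4$ and $p=2\Gamma/\theta\le1$. For each $j$, process the vector $x=\lambda_jd$ as follows.
\begin{enumerate}
\item Let $H=\{e:x_e>\theta z_e\}$. If $|H|>2n/\theta$, reject $\lambda_j$.
\item Otherwise let $H'$ contain each element of $H$ independently with probability $p$. Accept $\lambda_j$ if the test of Lemma \ref{lem:test} accepts $x|_{H'}$.
\end{enumerate}
Return $\lambda_j/(2\theta)$ for the largest accepted $\lambda_j$, or $0$ if none is accepted.

Suppose that $\lambda_j\le\lambda^\star$. Then $\theta|H|\le\sum_ex_e/z_e\le2n$, and $x|_{H'}\in P(f)$. So $\lambda_j$ is accepted unless the test errs.

Suppose that $\lambda_j>2\theta\lambda^\star$. Then some nonempty set $S$ has $x(S)>2\theta f(S)$. Since $x(S\setminus H)\le\theta z(S)\le\theta f(S)$, we have $x(S\cap H)>\theta f(S)$. Also $x_e\le f(e)\le f(S)$ for all $e\in S$, because $\lambda_j\le\lambda_0$. Hence $x(S\cap H')/f(S)$ is a sum of independent variables in $[0,1]$, with mean greater than $2\Gamma$. By the Chernoff bound it exceeds $\Gamma$, except with probability at most $\exp(-\Gamma/4)\le1/(16n)$. When it does, $x|_{H'}/\Gamma\notin P(f)$, and $\lambda_j$ is rejected unless the test errs.

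There are at most $n$ indices $j$, so with probability at least $7/8$ none of these errors occurs. The largest accepted value then lies in $(\lambda^\star/2,\,2\theta\lambda^\star]$, and the output lies in $[\lambda^\star/\alpha,\lambda^\star]$.

It remains to count evaluations. The expected total size of the samples is at most
\[
\mu\coloneqq(\lceil\log n\rceil+1)\cdot4\Gamma n/\theta^2=O(n\log^3n/\alpha^2).
\]
Draw all samples first, and give up if their total size exceeds $8\mu$. By Markov's inequality, this adds at most $1/8$ to the error. The tests then make $O(\mu\log^2n)$ evaluations.
\end{proof}

\end{document}
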